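# The Fluctuation Exponent of a Hierarchical Fixed Point Algorithm in Dimension $d$ Is $O(d^{1/2-1/300})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the $\varepsilon$-fluctuations of the Gu–Wang–Cho iteration for a countable family of nonexpansive mappings with a common fixed point. The parameters are $\alpha_n=(n+1)^{-a}$, $0<a<1$, with an eventually constant ratio $\beta_n/\alpha_n$. In $\mathbb R^d$ there are $O(\varepsilon^{-p})$ fluctuations, where $p=O(d^{1/2-1/300})$ is independent of the mappings, the contraction constant and the ratio. Any such exponent is at least of order $d^{1/3}/\log d$. The proof rests on a new bound for low-rank matrices with the sign pattern of a linear order. This bound also shows that the $N\times N$ greater-than matrix has approximate rank $\Omega(\log^{2.01}N)$.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$. A mapping $f:C\to H$ is a $\lambda$-contraction if $\|fx-fy\|\le\lambda\|x-y\|$ on $C$ with $\lambda<1$. It is nonexpansive if this holds with $\lambda=1$. We write $F(T)$ for the fixed point set of $T$.

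Given nonexpansive mappings $T:C\to C$ and $S:C\to H$, the hierarchical fixed point problem asks for $x^*\in F(T)$ with
$$\langle x^*-Sx^*,x-x^*\rangle\ge0,\qquad\forall x\in F(T).\tag{1.1}$$
Moudafi [2] approached it by a weakly convergent iteration. Convergence in norm was obtained, by Yao et al. [3] among others, by adding a contraction $f$ as in the viscosity method [4, 5].

Gu, Wang and Cho [1] treated nonexpansive mappings $T_1,T_2,\dots:C\to C$ with $F=\bigcap_iF(T_i)\ne\emptyset$ by the scheme
$$
\begin{aligned}
y_n&=P_C[\beta_nSx_n+(1-\beta_n)x_n],\\
x_{n+1}&=P_C\Big[\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)T_iy_n\Big].
\end{aligned}\tag{1.2}
$$
Under conditions that include $\beta_n/\alpha_n\to\tau<\infty$, they proved strong convergence to the solution $x^*\in F$ of
$$\langle Gx^*,x-x^*\rangle\ge0,\quad\forall x\in F,\qquad G=(I-f)+\tau(I-S).\tag{1.3}$$

This convergence has no uniform rate, even on the real line, because $x_n$ depends only on $T_1,\dots,T_{n-1}$. One can still ask how often the sequence moves. Its number $N_\varepsilon$ of *$\varepsilon$-fluctuations* is the supremum of all $k$ for which there are indices
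$$n_1<m_1\le n_2<m_2\le\dots\le n_k<m_k,\qquad\|x_{m_i}-x_{n_i}\|\ge\varepsilon .$$

Uniform bounds on $N_\varepsilon$ are familiar in ergodic theory; see Avigad and Rute [6]. For viscosity methods, Körnlein [7] and Kohlenbach and Pinto [8] obtained rates of metastability, a weaker kind of information. For Galerkin solutions on nested subspaces, the quasi-orthogonality estimates of Feischl [9] and of Feischl and Niederkofler [10] limit fluctuations polynomially, with exponents that depend on the conditioning of the operator. The conditioning of $G$ degenerates as $\tau\to\infty$, which is the regime in which (1.3) approximates the hierarchical problem. We therefore look for an exponent that depends on neither $\lambda$ nor $\tau$.

In this paper we take
$$\alpha_n=(n+1)^{-a},\qquad\beta_n=\min\{\tau\alpha_n,1\},\qquad0<a<1,\quad0\le\tau<\infty,\tag{1.4}$$
and prove that in $\mathbb R^d$
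$$N_\varepsilon=O(\varepsilon^{-p}),\qquad p=O\big(d^{1/2-1/300}\big).\tag{1.5}$$
The same holds in any Hilbert space if $f+\tau S$ takes values in a $d$-dimensional affine subspace.

The exponent is governed by a finite problem. Let $J$ be a skew-symmetric $d\times d$ matrix with $\|J\|\le1$, and put $\omega(u,v)=\langle u,Jv\rangle$. A *chain of margin $\gamma>0$* is a finite ordered subset $W$ of the unit ball of $\mathbb R^d$ such that, for some such $J$,
$$\omega(w,w')\ge\gamma\qquad\text{whenever }w<w'.$$
Let $q(d)$ be the least number such that $\#W\le(2/\gamma)^{q(d)}$ for all chains of margin $\gamma\le1$. We show that the best exponent in $\mathbb R^d$ valid for all $\lambda<1$ lies between $q(d-1)/5$ and $4q(2d+2)+2$. Counting volumes gives $q(d)=O(d)$. We prove
$$c\,d^{1/3}/\log d\le q(d)\le c'\,d^{1/2-1/300}.\tag{1.6}$$

The lower bound comes from a standard construction. The main result is the upper bound, and its point is that it passes the square root. Doing so requires progress on the approximate rank of the $N\times N$ greater-than matrix. The trace norm shows that this rank is $\Omega(\log^2N)$, and random projection shows that it is $O(\log^3N)$; see Alon et al. [11]. We know of no earlier improvement of the exponent $2$, and (1.6) raises it to $2.01$. We do not determine the exact order of $q(d)$.

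Several tools have familiar origins. The use of the Hilbert matrix goes back to Kwapień and Pełczyński [12]. Spending entropy to stabilize a covariance is in the spirit of the measure decompositions of Eldan [13]. The last step of Theorem 3.1 is the usual martingale bound for trees in a Hilbert ball [14]. The example in Theorem 3.6 is related to vertical curves in the Heisenberg group [15].

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. The last is also used for tensors. Inverses of singular matrices are taken on their ranges. The matrices $R\wedge t$ and $(R-t)_+$ are defined by functional calculus. The letters $c,c'$ denote positive absolute constants that may change from line to line, and $d\ge2$.

For subsets of a chain, $A<B$ means that every point of $A$ precedes every point of $B$. In that case
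$$\omega(u,v)\ge\gamma,\qquad u\in\operatorname{conv}A,\quad v\in\operatorname{conv}B.\tag{2.1}$$

Let $\mu$ be a probability measure on a finite subset $W$ of the unit ball. Put
$$m_\mu=\mathbb E_\mu w,\qquad\xi=w-m_\mu,\qquad R_\mu=(\mathbb E_\mu\xi\xi^T)^{1/2}.$$
Then $|\xi|\le2$ and $\|R_\mu\|_2\le1$. Let $U_W$ be the uniform measure, and let $D(\cdot\|\cdot)$ denote relative entropy. Markov's inequality and the bound $x\log x\ge-1$ give
$$\mu\{w:\mu(w)>e^s/\#W\}\le\frac{D(\mu\|U_W)+1}{s},\qquad s>0.\tag{2.2}$$

Let $\Gamma(\mu)$ be the trace norm of the operator on $L^2(\mu)$ with kernel $\omega$. Thus $\Gamma(\mu)=\|\Sigma^{1/2}J\Sigma^{1/2}\|_1$, where $\Sigma=\mathbb E_\mu ww^T$. Centering the kernel changes it by two rank-one operators of norm at most $\|R_\mu\|$. Hence
$$\big|\Gamma(\mu)-\|R_\mu JR_\mu\|_1\big|\le2\|R_\mu\|.\tag{2.3}$$

Finally, put
$$\operatorname{dist}(\nu,\mu)^2=|m_\nu-m_\mu|^2+\|R_\nu-R_\mu\|_2^2.$$
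We call $\mu$ *$b$-stable* if $\operatorname{dist}(\nu,\mu)^2\le D(\nu\|\mu)/b$ for every probability measure $\nu\ll\mu$.

**Lemma 2.1.**

1. *If $A,B$ are symmetric and $\varphi$ is $1$-Lipschitz, then $\|\varphi(A)-\varphi(B)\|_2\le\|A-B\|_2$.*
2. *If $\rho,\rho'$ are positive semidefinite of trace one and $\operatorname{ran}\rho\subset\operatorname{ran}\rho'$, then*
$$\mathbf D(\rho\|\rho'):=\operatorname{tr}\rho(\log\rho-\log\rho')\ge\|\rho^{1/2}-\rho'^{1/2}\|_2^2 .$$
3. (See [16].) *For matrices of the same size, $\|(AA^T)^{1/2}-(BB^T)^{1/2}\|_2\le\sqrt2\,\|A-B\|_2$.*

Parts (1) and (2) are standard. They follow from scalar inequalities by expanding in the two eigenbases. For (2), the scalar inequality is $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$.

**Lemma 2.2.** *Let $W$ be a chain of margin $\gamma$ whose size exceeds a suitable absolute constant. Suppose that $D(\mu\|U_W)\le\frac1{10}\log\#W$.*

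1. *One has $\Gamma(\mu)\ge c\gamma\log\#W$.*
2. *If $1\le b\le\log\#W$, there are sets $A^-<A^0<A^+$ with the following properties. Each has measure at least $1/(20b)$ and consists of points with mass in $(0,(\#W)^{-1/2}]$. For $u,v$ in the convex hull of their union,*
$$\omega(u,v)\le|u-m_\mu|\,|v-m_\mu|+1/b.\tag{2.4}$$

*Proof.* Put $\eta=(\#W)^{-1/2}$. By (2.2), the points with mass in $(0,\eta]$ have total mass at least $3/4$. We use only these points.

Form $k=\lfloor1/(4\eta)\rfloor$ consecutive groups with masses in $[\eta,2\eta]$. Compress the operator with kernel $\omega$ to their normalized indicators. The resulting skew-symmetric matrix has entries at least $\gamma\eta$ above the diagonal. By Hilbert's inequality, the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. Therefore
$$\pi\Gamma(\mu)\ge\gamma\eta\sum_{i\ne j}|i-j|^{-1}\ge c\gamma\log\#W.$$

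For (2), divide $[-1,1]$ into at most $3b$ intervals of length at most $1/b$. The function $\omega(m_\mu,\cdot)$ takes values in one of them on a set of mass at least $1/(4b)$. Split this set into three consecutive parts of nearly equal mass. Then (2.4) follows from
$$\omega(u,v)=\omega(u-m_\mu,v-m_\mu)+\omega(m_\mu,v-u).\qquad\square$$

**Lemma 2.3.** *Let $W$ be a finite subset of the unit ball and let $b\ge1$. There is a set $W_0\subset W$ such that each nonempty $A\subset W_0$ carries a $b$-stable measure $\mu_A$ and has a cost $\chi(A)\ge0$ with the following properties. Here $\mu=\mu_{W_0}$, and $\mu$ has support $W_0$.*

1. *$\chi(W_0)=0$, and $\chi(A')\le\chi(A)+\log(1/\mu_A(A'))$ for $A'\subset A$.*
2. *$\operatorname{dist}(\mu_A,\mu)^2\le\chi(A)/b$.*
3. *$D(\mu_A\|U_W)\le\chi(A)+c\,b\log d$.*

*Proof.* Put $\hat w=2^{-1/2}(1,w,\sqrt{1-|w|^2})\in\mathbb R^{d+2}$ and $\rho_\nu=\mathbb E_\nu\hat w\hat w^T$. The vector $m_\nu/2$ is a block of $\rho_\nu$. Also $R_\nu^2=Y_\nu Y_\nu^T$, where
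$$Y_\nu=\sqrt2\,\begin{pmatrix}-m_\nu&I&0\end{pmatrix}\rho_\nu^{1/2}.$$
Thus $m_\nu$ and $Y_\nu$ are Lipschitz functions of $\rho_\nu^{1/2}$ in the Hilbert–Schmidt norm, with absolute constants. Lemma 2.1 gives an absolute constant $c_0$ such that
$$\operatorname{dist}(\nu,\nu')^2\le c_0\,\mathbf D(\rho_\nu\|\rho_{\nu'}),\qquad\nu\ll\nu'.\tag{2.5}$$

Suppose that $\nu'$ minimizes a functional of the form
$$\mathcal F(\nu)=\sum_w\nu(w)\log\nu(w)-s\operatorname{tr}(\rho_\nu\log\rho_\nu)+(\text{a linear term})$$
over the probability measures on some set. On measures with the same support as $\nu'$, the range of $\rho_\nu$ is constant and $\mathcal F$ is differentiable. Its derivative at $\nu'$ along these measures vanishes. Subtracting the derivative gives
$$0\le\mathcal F(\nu)-\mathcal F(\nu')=D(\nu\|\nu')-s\,\mathbf D(\rho_\nu\|\rho_{\nu'}),\qquad\nu\ll\nu'.\tag{2.6}$$

Let $\mu$ minimize $\Phi(\nu)=D(\nu\|U_W)-2c_0b\operatorname{tr}(\rho_\nu\log\rho_\nu)$, and let $W_0$ be its support. For $\nu\ll\mu$, define
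$$\Psi(\nu)=D(\nu\|\mu)-c_0b\,\mathbf D(\rho_\nu\|\rho_\mu)=[\Phi(\nu)-\Phi(\mu)]+c_0b\,\mathbf D(\rho_\nu\|\rho_\mu).\tag{2.7}$$
The second equality is (2.6), and both terms on the right are nonnegative. Let $\mu_A$ minimize $\Psi$ over the measures on $A$, taking $\mu_{W_0}=\mu$. Put $\chi(A)=\Psi(\mu_A)$.

The functional $\Psi$ has the form $\mathcal F$ with $s=c_0b$. So $\mu_A$ is $b$-stable by (2.5) and (2.6). Taking $\nu=\mu_A(\,\cdot\,|A')$ in (2.6) proves (1). Part (2) follows from (2.5) and (2.7). Finally,
$$D(\mu_A\|U_W)\le\Phi(\mu_A)\le\chi(A)+\Phi(U_W)\le\chi(A)+2c_0b\log(d+2).\qquad\square$$

**Lemma 2.4.** *Let $\mu$ be $b$-stable and $R=R_\mu$. Then $\|R\|\le b^{-1/2}$. For every function $h$ of mean zero and every symmetric matrix $g$,*
$$\|\mathbb E[h\,\xi\xi^T]\|_1\le\frac{2\|h\|_{L^2}}{\sqrt b},\qquad\|\mathbb E[\xi\otimes g\xi\otimes g\xi]\|_2\le\frac{2\|g\|\,\|gR\|}{\sqrt b}.\tag{2.8}$$

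*Proof.* For small $s$, the measure $\nu_s=(1+sh)\mu$ satisfies $D(\nu_s\|\mu)\le s^2\|h\|_{L^2}^2$. Stability of the mean gives $|\mathbb E h\xi|\le b^{-1/2}\|h\|_{L^2}$. This proves the bound on $\|R\|$.

Moreover, $R_{\nu_s}^2=R^2+s\,\mathbb E[h\xi\xi^T]+O(s^2)$. A limit point $Y$ of $(R_{\nu_s}-R)/s$ as $s\to0$ therefore satisfies
$$\mathbb E[h\xi\xi^T]=RY+YR,\qquad\|Y\|_2\le b^{-1/2}\|h\|_{L^2}.$$
The first estimate in (2.8) follows from $\|R\|_2\le1$. For the second, multiply by $g$ on both sides, let $h$ run over the coordinates of $\xi$, and sum the squared Hilbert–Schmidt norms. $\square$

**Lemma 2.5.** *Let $\nu,\nu'$ be $b$-stable measures on subsets $A<A'$ of a chain, and put $m=\omega(m_\nu,m_{\nu'})$. For every $t>0$,*
$$t^2\,\|(R_\nu-t)_+J(R_{\nu'}-t)_+\|_1^2\le m\,(m+1/b).$$

*Proof.* Draw $w\sim\nu$ and $w'\sim\nu'$ independently. Put $g=(R_\nu-t)_+R_\nu^{-2}$ and $\zeta=g\xi$, and define $\zeta'$ in the same way. Then $\|g\|\le1/(4t)$ and $\|gR_\nu\|\le1$. Consequently
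$$|\zeta|\le\frac1{2t},\qquad\mathbb E\zeta\zeta^T\preceq I,\qquad\mathbb E\xi\zeta^T=(R_\nu-t)_+ .$$
Let $X=\omega(w,w')\ge0$ and $Z=\langle\zeta,O\zeta'\rangle$. Choose the orthogonal matrix $O$ so that $\mathbb E[XZ]$ equals the trace norm in the statement. Write
$$X=\omega(w,m_{\nu'})+\omega(m_\nu,w')-m+\omega(\xi,\xi').$$

The first term is nonnegative with mean $m$, and $\mathbb E[Z^2\mid w]\le1/(4t^2)$. Its contribution to $\mathbb E[XZ^2]$ is thus at most $m/(4t^2)$. The same holds for the second term, and the third contributes a nonpositive amount. The last contribution pairs two tensors as in (2.8) through $J\otimes O\otimes O$, so it is at most $1/(4t^2b)$. Now apply $(\mathbb E[XZ])^2\le\mathbb EX\cdot\mathbb E[XZ^2]$. $\square$

**Lemma 2.6.** *Let $d$ be large, $\ell=\log d$, $\ell^2\le j\le d$ and $b=j/\ell^2$. Every chain in $\mathbb R^d$ of margin $\gamma$ and size $\lceil e^j\rceil$ carries a $b$-stable measure $\mu$ such that $R=R_\mu$ satisfies*
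$$\|(R\wedge t)JR\|_1\ge c\gamma j-c'\Big(\sqrt{\frac\ell b}+\frac{\ell}{bt}\Big),\qquad t>0.$$

*Proof.* Take $\mu$ from Lemma 2.3. Its relative entropy is $O(j/\ell)$, so Lemma 2.2 applies. By (2.3) and Lemma 2.4,
$$\|RJR\|_1\ge c\gamma j-2b^{-1/2}.$$
The sets $A^\pm$ of Lemma 2.2 have cost at most $\log(20b)\le\ell$. Hence the measures $\mu_{A^\pm}$ are within distance $\sqrt{\ell/b}$ of $\mu$. By (2.4), the value of $\omega$ at their means is at most $2\ell/b$. Lemmas 2.5 and 2.1(1), with $\|AB\|_1\le\|A\|_2\|B\|_2$, give
$$\|(R-t)_+J(R-t)_+\|_1\le\frac{3\ell}{bt}+2\sqrt{\frac\ell b}.$$
Finally, $R=(R-t)_++R\wedge t$ and $J^T=-J$ imply
$$\|RJR\|_1\le\|(R-t)_+J(R-t)_+\|_1+2\|(R\wedge t)JR\|_1.\qquad\square$$

## 3. Main Results

We first exclude chains for which $\log\#W$ and $1/\gamma$ are both close to $\sqrt d$.

**Theorem 3.1.** *Let $d$ be sufficiently large and $K=d^{1/280}$. No chain in $\mathbb R^d$ of margin $K^{-141}$ has $\exp(K^{139})$ or more elements.*

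*Proof.* Suppose that $W$ is such a chain. Put $\ell=\log d$ and $n=K^{139}$. In this proof, $\lesssim$, $\gtrsim$ and $\approx$ suppress absolute constants and fixed powers of $\ell$. Set
$$L=\lceil K^7\rceil,\qquad j=\frac n{4L},\qquad b_0=\frac n{\ell^2}\approx K^{139},\qquad b_1=\frac j{\ell^2}\approx K^{132},$$
$$t_0=d^{-1/2}=K^{-140},\qquad t_1=K^{-122},\qquad\kappa=K^{86}.$$

For a measure $\nu$ and $t>0$, define
$$\zeta=g_t(R_\nu)\xi,\qquad g_t(s)=\min\{1,t^2/s^2\},\qquad\Theta_t(\nu)=\mathbb E_\nu[\xi\otimes\zeta\otimes\zeta],$$
with $g_t(0)=1$. Then
$$\mathbb E\zeta\zeta^T\preceq\mathbb E\xi\zeta^T=(R_\nu\wedge t)^2.\tag{3.1}$$
If $\nu$ is $b$-stable, Lemma 2.4 gives $\|\Theta_t(\nu)\|_2\le2t/\sqrt b$.

Apply Lemma 2.3 to $W$ with $b=b_0$, and write $\Theta(A)=\Theta_{t_0}(\mu_A)$. Then
$$\|\Theta(A)\|_2^2\lesssim K^{-419}.\tag{3.2}$$
Put $R_*=R_\mu\wedge t_0$ and $Q(w)=|R_*^{-1}(w-m_\mu)|^2/d$. If $s_i$ are the nonzero eigenvalues of $R_\mu$, then
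$$\mathbb E_\mu Q=d^{-1}\sum_i\max\{1,ds_i^2\}\le2.$$
So $A_*=\{w\in W_0:Q(w)\le4\}$ has cost at most $\log2$.

We shall prove the following claim.

> There is a number $\Delta\gtrsim K^{-248}$ with this property. Every $A\subset A_*$ of cost at most $\kappa$ has nonempty subsets $Y^\pm$ of cost at most $\chi(A)+5L\ell$, and a unit tensor $e$, such that
> $$\langle e,\Theta(A')-\Theta(A'')\rangle\ge\Delta\tag{3.3}$$
> whenever $A'\subset Y^+$ and $A''\subset Y^-$ have cost at most $\kappa$.

*Step 1: three ordered sets.* By Lemma 2.3(3), Lemma 2.2 applies to $\mu_A$ with $b=b_0$. Let $A^-<A^0<A^+$ be the resulting sets, and let $a^-,a^0,a^+$ be their conditional means. By stability, these means are within $\sqrt{\ell/b_0}$ of the mean of $\mu_A$. Hence (2.4) gives
$$\omega(a^0,a^+-a^-)\le4\ell/b_0.$$
The function $\omega(\cdot,a^+-a^-)$ is positive on $A^0$. By Markov's inequality, it is at most $8\ell/b_0$ on a set $W'\subset A^0$ carrying at least half the mass of $A^0$. The bound on the point masses gives $\#W'\ge e^{n/3}$.

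*Step 2: a tree of averages.* Take $(4L\lceil e^j\rceil)^L$ points of $W'$, which is possible for large $d$. Divide them into consecutive groups of size $4L\lceil e^j\rceil$. In each group, keep $\lceil e^j\rceil$ points whose values of $Q$ differ by at most $1/L$. Put the measure of Lemma 2.6 on these points, and make its mean their parent.

By (2.1), the parents again form a chain of margin $K^{-141}$. By convexity, $Q\le4$ on them. Repeating the construction produces a tree of depth $L$ with root $u_0\in\operatorname{conv}W'$.

At an internal node $u$, let $R_u$ and $\Theta_u$ be the matrix $R$ and the tensor $\Theta_{t_1}$ of the measure on its children. In Lemma 2.6 the main term is $\approx K^{-9}$, and the errors at $t=t_1$ are $\lesssim K^{-10}$. Thus
$$\|(R_u\wedge t_1)JR_u\|_1\gtrsim K^{-9},\qquad\|\Theta_u\|_2\lesssim K^{-188}.\tag{3.4}$$

We shall use only moments of order at most three of this measure. By Carathéodory's theorem, we may replace it by a measure $\pi_u$ with the same moments that is supported on at most $d^3$ children. Discard the other children.

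For each child $v$ of $u$,
$$d^{-1}\|R_*^{-1}R_u\|_2^2=\mathbb E_{\pi_u}Q-Q(u)\le Q(v)-Q(u)+1/L.$$
Consequently, along every path from the root to a leaf,
$$\sum_u\|R_*^{-1}R_u\|_2^2\le5d.\tag{3.5}$$

*Step 3: descending the tree.* All masses in this step refer to $\mu_A$. We have $\omega(u_0,a^+-a^-)\le8\ell/b_0$, and $\pm\omega(u_0,\cdot)$ is positive on $A^\pm$. Markov's inequality gives sets $B^\pm\subset A^\pm$, each with at least half the mass, such that
$$\omega(u_0,w^+-w^-)\le16\ell/b_0,\qquad w^\pm\in B^\pm.$$

Suppose that we have reached a node $u$ with current sets $B^\pm$. For each child $v$, let $s_v^\pm$ be the least number for which
$$B_v^\pm=\{w\in B^\pm:\pm\omega(v-u,w)\le s_v^\pm\}$$
has at least the fraction $1/(2d^3)$ of the mass of $B^\pm$. By the union bound,
$$Y_u^\pm=\{w\in B^\pm:\pm\omega(v-u,w)\ge s_v^\pm\text{ for all children }v\}$$
has at least half the mass of $B^\pm$. Put $\delta_u=-\min_v(s_v^++s_v^-)$. Then
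$$\delta_u+\omega(v-u,w^+-w^-)\ge0\tag{3.6}$$
for all children $v$ and all $w^\pm\in Y_u^\pm$. Averaging over $v\sim\pi_u$ shows that $\delta_u\ge0$.

Move to a minimizing child $v$, and replace $B^\pm$ by $B_v^\pm$. The maximum of $\omega(u,w^+-w^-)$ over the current sets decreases by at least $\delta_u$. By (2.1), it stays positive all the way to a leaf. Hence $\sum_u\delta_u\le16\ell/b_0$ along the path.

Together with (3.5), this shows that some internal node $u$ on the path satisfies
$$\delta_u\le\delta:=\frac{48\ell}{b_0L}\approx K^{-146},\qquad\|R_*^{-1}R_u\|_2^2\le\frac{15d}L\approx K^{273}.\tag{3.7}$$
Fix this node and put $Y^\pm=Y_u^\pm$. These sets have mass at least $(2d^3)^{-L}/(80b_0)$. Their costs are therefore at most $\chi(A)+5L\ell$.

*Step 4: a second moment bound.* Let $A',A''$ be as in the claim. Write $m^+,R^+$ for the mean and the matrix of $\mu_{A'}$, and $m^-,R^-$ for those of $\mu_{A''}$. Put
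$$V^\pm=\|(R_u\wedge t_1)J(R^\pm\wedge t_0)\|_2^2,\qquad V=V^++V^-.$$
Since $\operatorname{ran}R_u\subset\operatorname{ran}R_*$, the bounds (3.4) and (3.7) give
$$\|(R_u\wedge t_1)JR_*\|_2^2\ge\frac{\|(R_u\wedge t_1)JR_u\|_1^2}{\|R_*^{-1}R_u\|_2^2}\gtrsim K^{-291}.$$
By Lemmas 2.1(1) and 2.3(2),
$$\|(R_u\wedge t_1)J(R^\pm\wedge t_0-R_*)\|_2^2\le t_1^2\kappa/b_0\approx K^{-297}.$$
Thus $V\gtrsim K^{-291}$. In particular, $V\ge2\delta^2$ for large $d$.

*Step 5: a third moment bound.* Draw $v\sim\pi_u$, $w^+\sim\mu_{A'}$ and $w^-\sim\mu_{A''}$ independently. Let $\xi,\xi^+,\xi^-$ be their centered versions. Form $\zeta$ with threshold $t_1$ and $\zeta^\pm$ with threshold $t_0$. Put
$$X=\delta+\omega(\xi,w^+-w^-),\qquad Z=\omega(\zeta,\zeta^+-\zeta^-).$$
By (3.6), $X\ge0$. Independence and (3.1) give
$$\mathbb EX=\delta,\qquad\mathbb E[XZ]=V,\qquad\mathbb EZ^2\le V.$$
So $\mathbb E[XZ^2]\ge V^2/\delta$ by the Cauchy–Schwarz inequality.

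Mixed third moments of independent centered vectors vanish. With $h=\omega(\xi,m^+-m^-)$, we therefore have
$$\mathbb E[XZ^2]=\delta\,\mathbb EZ^2+\mathbb E[hZ^2]+\big\langle\Theta_u,J^{\otimes3}(\Theta(A')-\Theta(A''))\big\rangle.\tag{3.8}$$
The first term is at most $\delta V\le V^2/(2\delta)$.

For the second term, the covariance of $\zeta^+-\zeta^-$ has operator norm at most $2/d$. Also $\|h\|_{L^2}\le b_1^{-1/2}|m^+-m^-|$. Since $h$ is linear in $\xi$, the first estimate in (2.8) survives the reduction of support in Step 2. It gives
$$|\mathbb E[hZ^2]|\le\frac{4|m^+-m^-|}{b_1d}\le\frac{8\sqrt{\kappa/b_0}}{b_1d}\approx K^{-438.5}.$$

On the other hand, $V^2/\delta\gtrsim K^{-436}$. So the last term of (3.8) is $\gtrsim K^{-436}$. Let $e$ be the normalization of $(J^T)^{\otimes3}\Theta_u$, which does not depend on $A'$ or $A''$. The bound on $\Theta_u$ in (3.4) now gives (3.3), and the claim is proved.

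*Step 6: the contradiction.* Starting from $A_*$, apply the claim recursively to both subsets, to depth $k=\lceil K^{78}\rceil$. All costs are at most $\log2+5kL\ell\le\kappa$. We obtain terminal sets $A_\epsilon$ indexed by $\epsilon\in\{+,-\}^k$.

Choose $\epsilon$ uniformly and reveal its signs one at a time. The conditional expectations of $\Theta(A_\epsilon)$ form a martingale. By (3.3), every increment has norm at least $\Delta/2$. Orthogonality of the increments gives
$$\mathbb E\|\Theta(A_\epsilon)\|_2^2\ge k\Delta^2/4\gtrsim K^{-418}.$$
This contradicts (3.2) for large $d$. $\square$

We now remove the restriction on the margin.

**Theorem 3.2.** *There are absolute constants $c,c'>0$ such that, for all $d\ge2$,*
$$c\,d^{1/3}/\log d\le q(d)\le c'\,d^{1/2-1/300}.$$

*Proof.* The function $q$ is nondecreasing and $q(2)\ge1$, so we may assume that $d$ is large. Keep $K,n,\ell$ as above. Let $W$ be a chain of margin $\gamma$ with $\log\#W\ge n\ell^3$. We show that $\mathbb R^d$ contains a chain of margin $2\gamma$ with at least $e^{-n\ell^3}\#W$ elements.

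Apply Lemma 2.3 with $b=n\ell$. By (2.2), there is $s=O(n\ell^2)$ such that the points with mass in $(0,e^s/\#W]$ carry at least $3/4$ of $\mu$. Call these points light. They contain $\lceil e^n\rceil$ consecutive sets $A_i$, each of mass at least $e^{-2n}$. For these sets, $\operatorname{dist}(\mu_{A_i},\mu)^2\le2/\ell$.

Suppose that $\Gamma(\mu)>1/4$. Let $R_i$ be the matrix of $\mu_{A_i}$, and put $t=1/(50\sqrt d)$. Then
$$\|(R_i-t)_+-R_\mu\|_2\le1/50+\sqrt{2/\ell}.$$
By (2.3) and Lemma 2.4, $\|(R_i-t)_+J(R_l-t)_+\|_1\ge1/5$ for all $i<l$. Lemma 2.5 shows that the means of the measures $\mu_{A_i}$ form a chain of margin
$$c\min\{d^{-1/2},b/d\}=c\,\ell K^{-141}\ge K^{-141}.$$
This contradicts Theorem 3.1. Hence $\Gamma(\mu)\le1/4$.

Let $\Sigma=\mathbb E_\mu ww^T$, $B=\Sigma^{1/2}J\Sigma^{1/2}$ and $|B|=(B^TB)^{1/2}$. The matrix $J'=B|B|^{-1}$ is skew-symmetric, has norm at most one and commutes with $|B|$. For $w\in W_0$, put $\tilde w=|B|^{1/2}\Sigma^{-1/2}w$. Then
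$$\langle\tilde w,J'\tilde v\rangle=\omega(w,v),\qquad\mathbb E_\mu|\tilde w|^2=\Gamma(\mu)\le1/4.$$
The light points with $|\tilde w|^2\le1/2$ have mass at least $1/4$. There are therefore at least $e^{-s}\#W/4\ge e^{-n\ell^3}\#W$ of them. The vectors $\sqrt2\,\tilde w$ form the required chain.

A chain with at least two elements has margin at most one. Iterating the construction therefore yields, for every chain of margin $\gamma\le1$,
$$\log\#W\le2n\ell^3\log_2(2/\gamma).$$
Since $n=d^{1/2-1/280}$, the upper bound follows.

For the lower bound, take orthonormal vectors $e_z$ indexed by the nonempty binary words of length at most $k$. Define $J$ by $Je_{z1}=e_{z0}$ and $Je_{z0}=-e_{z1}$. The unit vectors
$$w_x=k^{-1/2}\sum_{i=1}^ke_{x_1\dots x_i},\qquad x\in\{0,1\}^k,$$
satisfy $\omega(w_x,w_y)=1/k$ whenever $x<y$ lexicographically.

By the Johnson–Lindenstrauss lemma [17], some linear map $\Lambda$ into dimension $O(k^3)$ changes all inner products among the vectors $w_x,Jw_x$ by at most $1/(2k)$. The vectors $\frac12(\Lambda w_x,\Lambda Jw_x)$ then form a chain of margin $1/(4k)$ for the form
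$$\omega\big((u,v),(u',v')\big)=\langle u,v'\rangle-\langle v,u'\rangle.\tag{3.9}$$
It has $2^k$ elements. Take $k$ of order $d^{1/3}$. $\square$

**Corollary 3.3.** *Let $0<\gamma\le1$ and $N\ge2$. Let $A$ be a real $N\times N$ matrix of rank $r$ with entries in $[-1,1]$. Suppose that $A_{il}\ge\gamma$ for $i<l$ and $A_{il}\le-\gamma$ for $i>l$. Then*
$$\log N\le c\,r^{1/2-1/300}\log(2r/\gamma).$$
*In particular, a matrix that approximates the $\pm1$ greater-than matrix entrywise, with a fixed error less than one, has rank $\Omega(\log^{2.01}N)$.*

*Proof.* John's theorem [18] says that an $r$-dimensional normed space is within Banach–Mazur distance $\sqrt r$ of Euclidean space. Applied to the column space with the maximum norm, it gives $A_{il}=\sqrt r\,\langle u_i,v_l\rangle$ with $u_i,v_l$ in the unit ball of $\mathbb R^r$. For the form (3.9), the vectors $(u_i,v_i)/\sqrt2$ are a chain of margin $\gamma/\sqrt r$. Apply Theorem 3.2, and note that $300/149>2.01$. $\square$

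We return to the iteration.

**Theorem 3.4.** *Let $f:C\to H$ be a $\lambda$-contraction. Let $S:C\to H$ and $T_i:C\to C$ be nonexpansive, with $F=\bigcap_iF(T_i)\ne\emptyset$. Let $\{x_n\}$ be generated by (1.2) and (1.4) from $x_1\in C$. Assume that*

(a) *$f+\tau S$ takes values in an affine subspace of dimension $d$, as is automatic when $H=\mathbb R^d$;*

(b) *for some $z\in F$, the numbers $\|x_1-z\|$, $\|fz-z\|$ and $\|Sz-z\|$ are at most $r$.*

*Then $\{x_n\}$ converges strongly to the solution of (1.3), and*
$$N_\varepsilon\le(Mr/\varepsilon)^{p_d}\quad(0<\varepsilon\le r),\qquad p_d=4q(2d+2)+2\le c\,d^{1/2-1/300}.\tag{3.10}$$
*The constant $M$ depends only on $\lambda$, $\tau$ and $a$.*

*Proof.* Translate and rescale so that $z=0$ and $r=1$. In this proof, constants may depend on $\lambda,\tau,a$. As in [1, (3.3)–(3.8)], nonexpansiveness gives
$$\|x_{n+1}\|\le(1-(1-\lambda)\alpha_n)\|x_n\|+(1+\tau)\alpha_n,$$
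so the sequence is bounded, and
$$\|x_{n+1}-x_n\|\le(1-(1-\lambda)\alpha_n)\|x_n-x_{n-1}\|+O(n^{-1-a}).$$
Since $1/n=o(\alpha_n)$, induction yields
$$\|x_{n+1}-x_n\|=O(1/n).\tag{3.11}$$

Put $\theta_i=\alpha_{i-1}-\alpha_i$ and
$$\bar T_n=(1-\alpha_n)^{-1}\sum_{i\le n}\theta_iT_i,\qquad e_n(u)=\Big\|\sum_{i\le n}\theta_i(u-T_iu)\Big\|.$$
The mapping $\bar T_n$ is a nonexpansive self-mapping of $C$. Hence $\|x_{m+1}-\bar T_mx_m\|=O(\alpha_m)$, and so $e_m(x_m)=O(\alpha_m)$.

Because $T_i0=0$, we have $\|x-T_ix\|^2\le2\langle x-T_ix,x\rangle$. Therefore
$$\sum_{i\le m}\theta_i\|x_m-T_ix_m\|^2=O(\alpha_m).\tag{3.12}$$
The weights with $n<i\le m$ have sum at most $\alpha_n$. Applying the Cauchy–Schwarz inequality to those terms gives
$$e_n(x_m)=O(\sqrt{\alpha_n\alpha_m}),\qquad n\le m.\tag{3.13}$$

Let $u$ range over a bounded subset of $C$, and let $n$ be so large that $\beta_n=\tau\alpha_n$. The properties of $P_C$ give
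$$\|x_{n+1}-u\|^2\le\alpha_n\langle fx_n-u,x_{n+1}-u\rangle+\frac{1-\alpha_n}2\big(\|y_n-u\|^2+\|x_{n+1}-u\|^2\big)+O(e_n(u))$$
and
$$\|y_n-u\|^2\le\|x_n-u\|^2-2\tau\alpha_n\langle x_n-Sx_n,x_n-u\rangle+O(\alpha_n^2).$$
Combine these, and use (3.11) to replace $x_{n+1}$ by $x_n$. We obtain
$$\langle Gx_n,x_n-u\rangle\le O\big(e_n(u)/\alpha_n+n^{a-1}+n^{-a}\big).\tag{3.14}$$
In particular, by (3.13),
$$\langle Gx_n,x_n-x_m\rangle\le O\big((n/m)^{a/2}+n^{a-1}+n^{-a}\big),\qquad n\le m.\tag{3.15}$$

Now take any finite list of $\varepsilon$-fluctuations $(n_i,m_i)$. By (3.11), each $\log(m_i/n_i)$ is at least a constant times $\varepsilon$. Keep every $P$th pair, where $P=\lceil M_1\varepsilon^{-1}\log(2/\varepsilon)\rceil$. Given a small constant $c_1$, choose $M_1$ so large that the right side of (3.15) is at most $\eta=c_1\varepsilon^4$ for indices from different retained pairs.

From the $k$th retained pair choose an iterate $z_k$ with $\|z_k-z_{k-1}\|\ge\varepsilon/2$, the first choice being arbitrary. Put $g_k=Gz_k$. Then $\langle g_k,z_l-z_k\rangle\ge-\eta$ for $k<l$. Since $G$ is $(1-\lambda)$-strongly monotone, for $k<l$ we have
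$$\frac{(1-\lambda)\varepsilon^2}4\le\langle g_{k+1}-g_k,z_{k+1}-z_k\rangle\le\langle g_{k+1},z_l-z_k\rangle+2\eta.$$
Thus $\|z_l-z_k\|$ is at least a constant times $\varepsilon^2$. If $c_1$ is small enough, there is a constant $c_2>0$ such that
$$\langle g_k+g_l,z_l-z_k\rangle\ge(1-\lambda)\|z_l-z_k\|^2-2\eta\ge c_2\varepsilon^4,\qquad k<l.\tag{3.16}$$

Let $\Pi$ be the orthogonal projection onto the linear space parallel to the subspace in (a). Then $(I-\Pi)(g_l-g_k)=(1+\tau)(I-\Pi)(z_l-z_k)$. Hence the left side of (3.16) equals
$$\langle\Pi g_k,\Pi z_l\rangle-\langle\Pi z_k,\Pi g_l\rangle+s_l-s_k,\qquad s_k=\langle\Pi g_k,z_k\rangle+\frac{\|g_k-\Pi g_k\|^2}{1+\tau}.$$
This is the form (3.9) evaluated at the bounded vectors $((\Pi g_k,1),(\Pi z_k,s_k))\in\mathbb R^{2d+2}$. After normalization, they form a chain whose margin is a constant times $\varepsilon^4$. So at most $(M_2\varepsilon^{-4})^{q(2d+2)}$ pairs were retained. Since $P=O(\varepsilon^{-2})$, this and Theorem 3.2 prove (3.10).

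In particular, $\{x_n\}$ is Cauchy. Its limit lies in $F$ by (3.12). It solves (1.3) by (3.14), since $e_n$ vanishes on $F$. $\square$

Sorting increments by their dyadic size in (3.10) gives a variation estimate.

**Corollary 3.5.** *Under the hypotheses of Theorem 3.4, for every $p>p_d$,*
$$\sup_{n_1<n_2<\cdots}\ \sum_k\|x_{n_{k+1}}-x_{n_k}\|^p\le M'r^p,$$
*where $M'$ depends only on $p,d,\lambda,\tau$ and $a$.*

Conversely, long chains produce iterations with many fluctuations.

**Theorem 3.6.** *Fix parameters as in (1.4), and let $0<p<q(d)/5$. There is $\lambda<1$, depending on $d$ and $p$, such that $\varepsilon^pN_\varepsilon$ is unbounded over $0<\varepsilon\le1$ and the data of Theorem 3.4 with $H=\mathbb R^{d+1}$, contraction constant $\lambda$ and $r=3$.*

*Proof.* Choose a chain $W\subset\mathbb R^d$ of margin $\gamma\le1$ and size $N>(2/\gamma)^{5p}$. Put $\sigma=\gamma/20$, so that $N\sigma^p>1$. On $E=\{(u,s)\in\mathbb R^d\times\mathbb R:|u|\le2,\ |s|\le1\}$, define
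$$\Omega\big((u,s),(u',s')\big)=\omega(u,u')+s'-s,$$
$$\varphi_w(u,s)=\big(w+\sigma u,\ \sigma^2s-\sigma\omega(w,u)\big),\qquad w\in W.$$
Each $\varphi_w$ maps $E$ into itself. It multiplies $\Omega$ by $\sigma^2$, and distances between first components by $\sigma$.

If $w<w'$, then $\Omega\ge\gamma-8\sigma-6\sigma^2\ge\gamma/2$ on $\varphi_w(E)\times\varphi_{w'}(E)$. The first components of such pairs are at distance between $\gamma/2$ and $4$.

List the $N^k$ points $\varphi_{w_1}\cdots\varphi_{w_k}(0)$ lexicographically as $(u_i,s_i)$. Considering the first letter at which two words differ, we obtain
$$\Omega_{il}:=\Omega\big((u_i,s_i),(u_l,s_l)\big)\ge\frac\gamma{32}|u_l-u_i|^2,\qquad|u_l-u_i|\ge\sigma^k\qquad(i<l).\tag{3.17}$$

Let $0<\eta\le1/10$. Define $z_i=(u_i,v_i)$, where $v_i\in[-2,2]$ solves $v_i+\eta|z_i|^2/2=s_i$. The left side of this equation has derivative at least $4/5$ in $v_i$. Also $|s_l-s_i|\le\Omega_{il}+2|u_l-u_i|$ and $\Omega_{il}\le6$. So (3.17) gives $|z_l-z_i|^2\le c\,\Omega_{il}/\gamma$.

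Put $A(u,v)=\eta(u,v)+(J^Tu,1)$. If $\eta$ is a sufficiently small absolute multiple of $\gamma$, then
$$\langle Az_i,z_l-z_i\rangle=\Omega_{il}-\frac\eta2|z_l-z_i|^2\ge0,\qquad i<l.\tag{3.18}$$

Take $C=\mathbb R^{d+1}$, $x_1=0$ and $f=S=I-\eta A$. This is a contraction with $\lambda=(1-\eta^2+\eta^4)^{1/2}$, independently of $k$, and $G=(1+\tau)\eta A$. By (3.18), $z_i$ solves (1.3) on $F_i=\operatorname{conv}\{z_l:l\ge i\}$.

Let the family consist of a run of copies of $P_{F_1}$, then a run of copies of $P_{F_2}$, and so on, the last run being infinite. If the $i$th run continued forever, Theorem 3.4 would give $x_n\to z_i$. We may therefore end it once an iterate is within $\sigma^k/4$ of $z_i$, since later mappings do not affect that iterate.

The last point $z_{N^k}$ belongs to every $F_i$ and satisfies condition (b) with $r=3$. For $\varepsilon=\sigma^k/2$, we obtain $N_\varepsilon\ge N^k-1$. Since $N\sigma^p>1$, the quantity $\varepsilon^pN_\varepsilon$ tends to infinity with $k$. $\square$

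*Remark 3.7.* By Theorems 3.4 and 3.6, the power of $d$ that governs the fluctuation exponent is the one that governs $q(d)$. We have shown that it is at least $1/3$ and strictly less than $1/2$. The saving $1/300$ has not been optimized, and we do not know whether $1/3$ is the true value. The constant $M$ in (3.10) depends on $\tau$, and nothing is asserted for $\beta_n/\alpha_n\to\infty$.
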